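# Critical Speeds for Exact Path Following in Event-Triggered Directed Robot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered leader following with a fixed threshold is usually certified only up to a ball around the leader. We show that the sideways error can vanish altogether. We study the law of Pabon et al., in which single-integrator robots and their leader broadcast on reaching Euclidean distance $g$ from their last broadcast. Let the leader move on a line at constant speed $v$, in dimension at least two, and let $\bar d$ be the largest weighted in-degree. On every acyclic network rooted at the leader, the followers converge exponentially to the line, and their inter-event times to $g/v$, from all initial positions if and only if $v>\bar dg/2$. Above this speed, a small leader acceleration leaves an error at most proportional to it. On rooted networks with cycles, the same convergence holds for $v>\bar dg$ when the robots start close enough to the line, and this constant is optimal. It holds from all initial positions above a larger, network-dependent speed.

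## I. INTRODUCTION

A team of robots that seeds a field has to keep to its rows. A robot that runs a little behind schedule does no harm, whereas one that weaves sideways spoils the work. The team should also communicate sparingly, which is the purpose of event-triggered control [1].

One of the simplest triggers makes a robot broadcast when its sampling error reaches a threshold. Seyboth et al. [2] analyzed this rule for average consensus and proved convergence to a ball when the threshold does not vanish. Kia et al. [3] bounded the error of dynamic average consensus on weight-balanced digraphs. Pabon et al. [4] treated planar robots on unbalanced digraphs, with a leader that obeys the same trigger as its followers. Their convergence radius increases with the threshold and with the leader's speed. More recently, Gkesoulis et al. [5] obtained prescribed-performance bounds on all rooted digraphs for a different controller, again with a threshold-dependent residual.

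These analyses bound the sampling error and treat it as a disturbance, so they cannot tell lagging from weaving. We ask whether the robots of [4] ever follow the leader's *path* exactly. They do, provided that the leader is fast enough. Forward motion then acts as a clock for the sideways coordinates, which keep being sampled however small they become.

Two other lines of work are related. Convergence of inter-event times has been studied for a single linear plant with homogeneous triggers, such as relative thresholds [6], [7]. Scalar consensus with hysteretic quantization is studied in [8]. Neither covers a moving network with a fixed Euclidean threshold. Our two critical speeds correspond to the familiar limits $2/\bar d$ and $1/\bar d$ on the period of sampled consensus (cf. [9]). Here no period is imposed, and the difficulty is to prove that the network creates one.

We obtain three results. Theorem 1 gives global convergence on acyclic networks above the speed $\bar dg/2$, with an error estimate for gently accelerating leaders. Theorem 2 treats networks with cycles, either near the line or at higher speed. Theorem 3 shows that both constants are sharp. To our knowledge, exact path following has not been established before for this law.

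*Notation*: $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum absolute row sum. The average of a function $f$ over $[t,t+\tau]$ is $\langle f\rangle_{t,\tau}$. Piecewise constant signals are right-continuous.

## II. PRELIMINARIES AND PROBLEM STATEMENT

*a) Graph Theory:* Robot $0$ is the leader and robots $1,\dots,n$ are followers. Follower $i$ gives weight $w_{ij}\ge0$ to robot $j$, with $w_{ii}=0$, and there is an edge from $j$ to $i$ when $w_{ij}>0$. The graph is always *rooted*: every follower can be reached from the leader. Put
$$d_i=\sum_{j=0}^n w_{ij},\qquad \bar d=\max_i d_i,\qquad \pi_{ij}=w_{ij}/d_i .$$
The $n\times n$ matrix $H$ with $H_{ii}=d_i$ and $H_{ij}=-w_{ij}$ is the matrix $L+\alpha M$ of [4]. For a rooted graph it is a nonsingular M-matrix, so $-H$ is Hurwitz and $H^{-1}$ is entrywise nonnegative [10].

*b) System Model:* Robot $i$ has position $x_i\in\mathbb R^p$ and last broadcast position $\hat x_i$. As in [4], formation offsets are subtracted and the followers obey
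$$\dot x_i=d_i(z_i-\hat x_i),\qquad z_i=\sum_{j=0}^n\pi_{ij}\hat x_j. \tag{1}$$
Every robot, including the leader, broadcasts at time $0$ and whenever
$$\|x_i-\hat x_i\|=g+g_1e^{-\nu t},\qquad g,\nu>0,\quad g_1\ge0. \tag{2}$$
Its event times are $t_k^i$, its inter-event times are $\tau_k^i=t_{k+1}^i-t_k^i$, and its *steps* are $\Delta_k^i=x_i(t_{k+1}^i)-x_i(t_k^i)$. We drop the superscript when the robot is clear. For a follower,
$$\Delta_k=d_i\tau_k\big(\langle z_i\rangle_{t_k,\tau_k}-\hat x_i(t_k)\big). \tag{3}$$

At time $t$, let $v=\|\dot x_0\|$, $\omega=\dot x_0/v$, $T=g/v$ and $\Pi=I-\omega\omega^\top$. For $t\in[t_k^i,t_{k+1}^i)$ define
$$E_i(t)=\|\Pi(x_i(t)-x_0(t))\|+\|\Delta_k^i-g\omega\|+|\tau_k^i-T| .$$
The first term is the *cross-track error*, the distance to the leader's tangent line.

The leader is *straight* if $x_0(t)=vt\,\omega$ with $v>0$ and $\omega$ constant. In that case the team *locks* if every $E_i(t)$ tends to zero exponentially. A locked robot makes $vt/g+O(1)$ broadcasts up to time $t$. Under (2), no robot that stays within bounded distance of the leader can make fewer, up to an additive constant.

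**Problem 1.** For an acyclic network, find the speeds at which the team locks from all initial positions.

**Problem 2.** Determine how directed cycles change the speed that is needed.

## III. CONVERGENCE ANALYSIS

*a) Bounds on the Inter-Event Times:* We first bound the tracking errors and exclude Zeno behavior.

**Assumption 1.** The leader's trajectory is $C^2$, with $0<v_-\le\|\dot x_0\|\le v_+$ and $\|\ddot x_0\|\le a$. Moreover, $\|x_i(0)-x_0(0)\|\le R$ for all $i$.

Constants, including those in $O(\cdot)$, may depend on the network, the trigger, $v_\pm$ and $R$. They do not depend on $a$ or on time.

**Lemma 1.** *There are positive constants $a_0,M,\tau_-,\tau_+$ such that, under Assumption 1 with $a\le a_0$, all $x_i$ and $\hat x_i$ stay within distance $M$ of $x_0$, and $\tau_-\le\tau_k^i\le\tau_+$.*

*Proof:* Let $\delta$ and $\tilde e$ have rows $x_i-x_0$ and $(\hat x_i-x_i)-(\hat x_0-x_0)$. Then
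$$\dot\delta=-H(\delta+\tilde e)-\mathbf 1\dot x_0^\top,\qquad \|\tilde e_i\|\le2(g+g_1). \tag{4}$$
Since $-H$ is Hurwitz, this gives $M$. The velocities (1) are then bounded, which gives $\tau_-$. Take $\tau_+=5M/v_-$ and $a_0=v_-/\tau_+$. In time $\tau_+$ the leader is displaced by at least $5M/2$, so no $\hat x_i$ can stay constant for that long. ∎

*b) Averages of Staircases:* A *staircase* is a nondecreasing function with $Z(t+T)=Z(t)+1$. Convex combinations of staircases are staircases.

**Lemma 2.** *For a staircase $Z$ and $\tau=\rho T>0$,*
$$\langle Z\rangle_{t+\tau,T}-\langle Z\rangle_{t,T}=\rho,\qquad \langle Z\rangle_{t,\tau}-\langle Z\rangle_{t,T}=\lambda(\rho-1),$$
*for some $\lambda$ with $|\lambda-\frac12|\le\frac12\min\{1,1/\rho\}$.*

*Proof:* The derivative of $\langle Z\rangle_{t,T}$ is $1/T$, which gives the first identity. For the second, normalize $t=0$, $T=1$ and $\int_0^1Z=0$. By the first identity,
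$$G(\rho)=\int_0^\rho Z-\tfrac12\rho(\rho-1)$$
has period $1$. For $0<\rho<1$ we have $G(\rho)=\rho(1-\rho)(\frac12-D)$, where $D\in[0,1]$ is the average of $Z$ on $[\rho,1]$ minus its average on $[0,\rho]$. Hence $|G(\rho)|\le\frac12\min\{1,\rho\}|\rho-1|$ for all $\rho>0$. Take $\lambda=\frac12+G(\rho)/(\rho(\rho-1))$, or $\lambda=\frac12$ if $\rho=1$. ∎

*c) Acyclic Networks:* The next result gives the sufficient condition in Problem 1.

**Theorem 1.** *Let the graph be rooted and acyclic, and let Assumption 1 hold with $v_->\bar dg/2$ and $a\le a_0$. There are constants $C,\gamma>0$ such that*
$$E_i(t)\le C(e^{-\gamma t}+a)\qquad\text{for all } i \text{ and all } t\ge0 .$$
*In particular, behind a straight leader with $v>\bar dg/2$ the team locks from all initial positions.*

*Proof:* Fix a time $t_*$ and freeze $v,\omega,T,\Pi$ at their values at $t_*$. For a small $\gamma\le\nu$, set
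$$\varepsilon(t)=e^{-\gamma t}+a(1+|t-t_*|).$$
This function is convex and satisfies
$$\varepsilon(s)\le(1+|t-s|)\,e^{\gamma|t-s|}\,\varepsilon(t). \tag{5}$$
Write $\varepsilon_k=\varepsilon(t_k)$. We prove for each robot, in topological order, that
$$\Delta_k=g\omega+O(\varepsilon_k),\qquad \tau_k=T+O(\varepsilon_k). \tag{6}$$
All quantities estimated below are bounded, so such estimates need proof only where $\varepsilon_k$ is below a small constant.

For the leader, $\Delta_k=v\tau_k\omega+O(\varepsilon_k)$ and $\|\Delta_k\|=g+O(\varepsilon_k)$, which gives (6). Now let $i$ be a follower whose in-neighbors satisfy (6). Choose units in which $g=d_i=1$. Then $v-\frac12$ is bounded below by a positive constant, and $T=1/v<2$.

*Step 1: a recursion.* Let $s_j$ be the last event of an in-neighbor $j$ at or before $t_k$. The window $[t_k,t_{k+1}+T]$ meets a bounded number of its steps. By (5) and (6), on this window $\hat x_j(t)$ is within $O(\varepsilon_k)$, in $L^1$, of $\hat x_j(s_j)+\lfloor(t-s_j)/T\rfloor\omega$. To the same accuracy, $z_i$ is a constant vector plus a staircase times $\omega$.

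Define
$$q_k=\langle z_i\rangle_{t_k,T}-\hat x_i(t_k),\qquad b_k=\omega^\top q_k,\qquad y_k=\Pi q_k,$$
and let $c_k=\omega^\top\Delta_k$ and $\rho_k=v\tau_k$. The average in $q_k$ is taken over the leader's period, whatever the length of the robot's own step. Lemma 2 and (3) give
$$c_k=\tau_k\big(b_k+\lambda_k(\rho_k-1)\big)+O(\varepsilon_k),\qquad b_{k+1}=b_k+\rho_k-c_k+O(\varepsilon_k), \tag{7}$$
$$\Pi\Delta_k=\tau_ky_k+O(\varepsilon_k),\qquad y_{k+1}=(1-\tau_k)y_k+O(\varepsilon_k). \tag{8}$$
Also $c_k\le1+O(\varepsilon_k)$ by (2).

*Step 2: the key inequality.* The factor $|1-\tau_k|$ in (8) may exceed one. We show that $b_k$ outgrows it: for a constant $\eta>0$,
$$b_{k+1}\ge|1-\tau_k|\,b_k+2\eta-O(\varepsilon_k). \tag{9}$$
In the computations of this step we omit the index $k$ and the terms $O(\varepsilon_k)$.

If $\tau\le1$, then $\rho\le v$, and (7) gives
$$b_{k+1}-(1-\tau)b=\tau\big(v-\lambda(\rho-1)\big)\ge\tau\min\{v,1\}\ge\tau_-/2 .$$
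If $\tau>1$, eliminate $b$ by (7) and use $c\le1$:
$$
\begin{aligned}
b_{k+1}-(\tau-1)b&=c\Big(\frac2\tau-2\Big)+v\tau+\lambda(\tau-2)(v\tau-1)\\
&\ge\Big(v-\frac12\Big)\tau\big(1+\lambda(\tau-2)\big)+\frac{(\tau-2)^2}{2\tau}(1+\lambda\tau).
\end{aligned}
$$
The last line is the value of the previous one at $c=1$. Both of its terms are nonnegative, since $0\le\lambda\le1$. The first is at least $\frac34(v-\frac12)$ when $\tau\ge\frac32$, and the second is at least $\frac1{12}$ when $\tau\le\frac32$. This proves (9).

Suppose next that $b\le0$. If $\rho\le\frac54$, then (7) and $\tau<2\rho$ give $c\le\rho/2$. If $\rho>\frac54$, then $c\le1\le4\rho/5$. After decreasing $\eta$, we therefore also have
$$b_k\le0\quad\Longrightarrow\quad b_{k+1}\ge b_k+2\eta-O(\varepsilon_k). \tag{10}$$

*Step 3: the direction of the steps.* Choose a constant $\varepsilon_*<1$ such that the error terms in (9) and (10) are at most $\eta$ on $J=\{k:\varepsilon_k\le\varepsilon_*\}$. By convexity, $J$ is an interval of integers, and $0\notin J$. Since $|b_k|\le M'$ for a constant $M'>\eta$, (10) makes $b_k$ positive within a bounded number of steps of $J$. From the next index on, (9) keeps $b_k\ge\eta$. Call this final part $J'$.

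On $J'$, inequality (9) gives
$$|1-\tau_k|\le\frac{b_{k+1}-\eta}{b_k}\le\kappa\,\frac{b_{k+1}}{b_k},\qquad \kappa=1-\frac{\eta}{M'} .$$
The product telescopes:
$$\prod_{j=m}^{k-1}|1-\tau_j|\le\frac{M'}{\eta}\,\kappa^{k-m}\qquad(m\le k\text{ in }J').$$
The number $\kappa$ does not depend on $\gamma$, so we may assume $\kappa e^{\gamma\tau_+}<1$. Outside $J'$, and at its first index, $\varepsilon_k$ is bounded below by (5). Iterating (8) from that index and using (5) gives
$$y_k=O(\varepsilon_k)\quad\text{for all }k. \tag{11}$$

Hence $\Pi\Delta_k=O(\varepsilon_k)$ and $|c_k|=1+O(\varepsilon_k)$. On $J'$, (7) gives
$$c_k\ge-T\rho_k\max\{1-\rho_k,0\}-O(\varepsilon_k)\ge-\tfrac12-O(\varepsilon_k).$$
This excludes the negative sign, so $\Delta_k=\omega+O(\varepsilon_k)$.

*Step 4: the timing.* Put $\phi_k=1/\tau_k+\lambda_k$. With $c_k=1+O(\varepsilon_k)$, equations (7) become
$$b_k-v=-\phi_k(\rho_k-1)+O(\varepsilon_k),\qquad b_{k+1}-v=\Big(1-\frac1{\phi_k}\Big)(b_k-v)+O(\varepsilon_k).$$
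By Lemma 2,
$$\frac12+\frac1{\tau_+}\Big(1-\frac1{2v}\Big)\le\phi_k\le1+\frac1{\tau_-}.$$
Thus $|1-1/\phi_k|$ is bounded by a constant smaller than one that does not depend on $\gamma$. For small $\gamma$, iteration and (5) give $b_k-v=O(\varepsilon_k)$, and then $\rho_k-1=O(\varepsilon_k)$. This completes the induction for (6).

*Step 5: the cross-track error.* We claim that, for each fixed $L$,
$$\Pi(\hat x_i(t)-x_0(t_*))=O(\varepsilon(t_*))\qquad\text{when }|t-t_*|\le L.$$
For the leader this is Taylor's formula. It passes to each follower in turn by (11), because $\Pi\hat x_i(t_k)=\Pi\langle z_i\rangle_{t_k,T}-y_k$. By (1), the same bound holds for $\Pi\dot x_i$, hence for $\Pi(x_i(t_*)-x_0(t_*))$. Together with (6), this gives $E_i(t_*)=O(e^{-\gamma t_*}+a)$. ∎

**Remark 1.** Without the error terms, (8) and (9) say that the angle between $q_k$ and the leader's direction decreases at every broadcast once it is acute and nonzero. This angle takes the place of the logarithmic norm used in [4]. No sign condition on that norm is needed, and acyclicity would not supply one: for the chain $0\to1\to2$ with weights $1$ and $5$, the matrix $H+H^\top$ is indefinite.

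*d) Networks with Cycles:* A cycle rules out induction over the robots. We replace it with a one-sided maximum principle and a conservation law. Let
$$K=2\|H\|_\infty+2\int_0^\infty\|H^2e^{-Ht}\|_\infty\,dt .$$

**Theorem 2.** *Let the graph be rooted, the leader straight, and $g_1=0$.*

*(i) If $v>\bar dg$, then for each $R$ there is $\epsilon>0$ such that the team locks whenever $\|x_i(0)\|\le R$ and $\|\Pi x_i(0)\|\le\epsilon$ for all $i$. In particular, it locks from all initial positions on the line.*

*(ii) If $v>(\bar d+K)g$, the team locks from all initial positions.*

*Proof:* Take $g=1$. In both parts $v>\bar d$, so $d_iT<1$. Define lags $\ell$ and weights $r$ by $H\ell=v\mathbf 1$ and $Hr=(d_1,\dots,d_n)^\top$, with $\ell_0=r_0=0$. For each follower,
$$\ell_i-\sum_j\pi_{ij}\ell_j=\frac v{d_i},\qquad r_i=1+\sum_j\pi_{ij}r_j\ge1 .$$
Write
$$X_i=\omega^\top\hat x_i,\qquad Y_i=\Pi\hat x_i,\qquad h_i=X_i-vt+\ell_i .$$
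The function $h_i$ is bounded and decreases at rate $v$ between events.

By (1), $\omega^\top\dot x_i-v=-[H(h-h_0\mathbf 1)]_i$, where $h=(h_1,\dots,h_n)^\top$. The left side has bounded integrals, and $h_0$ is periodic with mean $-\frac12$. This gives the conservation law
$$\int_s^t\big(h_i+\tfrac12\big)=O(1)\quad\text{uniformly in }s,t. \tag{12}$$
We also use a weighted maximum-norm estimate of the kind that is standard for asynchronous iterations [11]. If $\|Y_j\|\le r_jB$ for all $j$ during a step of robot $i$ with $d_i\tau_k\le1$, then (3) gives
$$\|Y_i(t_{k+1})\|\le(r_i-d_i\tau_k)B. \tag{13}$$

*Step 1: barriers.* Given a coset $\Lambda_j$ of $\mathbb Z$ in $\mathbb R$, let $S_j^\theta(t)$ be its largest element not exceeding $vt-\ell_j+\theta$. This is a staircase with $\langle S_j^\theta\rangle_{t,T}=vt-\ell_j+\theta$.

Fix an event $t_k$ of follower $i$ and numbers $\theta_j$ in a fixed bounded range. Put
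$$\bar\theta=\sum_j\pi_{ij}\theta_j,\qquad \xi=\bar\theta-h_i(t_k),\qquad f=d_i\Big(\sum_j\pi_{ij}S_j^{\theta_j}-X_i(t_k)\Big).$$
Suppose that $\xi\ge-\xi_0$, where $\xi_0=(v-\bar d)/(2\bar d)$. The function $f$ is nondecreasing, gains $d_i$ per period, and has $\langle f\rangle_{t_k,T}=v+d_i\xi$. Hence $f\ge(v-\bar d)/2$ on $[t_k,\infty)$.

Define $\tau^*$ by $\int_{t_k}^{t_k+\tau^*}f=1$. We claim that, for a constant $\beta_0>0$,
$$h_i(t_k)+1-v\tau^*=(1-\beta)h_i(t_k)+\beta\bar\theta\quad\text{with some }\beta\in[\beta_0,1]. \tag{14}$$
If $\tau^*=T$, then $\xi=0$ and this is clear. Otherwise let $\tilde f$ be the average of $f$ between $t_k+T$ and $t_k+\tau^*$. It is bounded above, and monotonicity gives $\tilde f\ge v+d_i\xi>d_i$. From $1=T(v+d_i\xi)+\tilde f(\tau^*-T)$ we get (14) with $\beta=d_i/\tilde f$.

*Step 2: a contracting tube.* Say that the team is in $\mathcal T_B$ when
$$-1-r_iB\le h_i\le r_iB,\qquad \|Y_i\|\le r_iB\qquad\text{for all }i .$$
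The leader always meets these conditions. We claim that there are $B_0>0$ and $\kappa<1$ with the following property. If $0<B\le B_0$ and the team is in $\mathcal T_B$ on $[s-3T,s]$, then it is in $\mathcal T_{\kappa B}$ on $[s+2T,\infty)$.

Let $t'\ge s$ be maximal such that the team is in $\mathcal T_B$ on $[s-3T,t')$. On this interval no robot is silent for longer than $T+O(B)$. Each jump in $[s-2T,t')$ has cross-track part $O(B)$, so its along-track part is $\pm1+O(B^2)$. Before the jump, $h_j$ has been decreasing inside the tube for a time at least $\min\{\tau_-,T\}$. For small $B$ this excludes the negative sign. Consequently $|h_j|\le r_jB+O(B^2)$ at each such event of robot $j$.

Take an event $t_k\in[s-2T,t')$ of follower $i$, and let $t''=\min\{t_{k+1},t'\}$. On $[t_k,t'')$ each $X_j$ stays within $O(B^2)$ of $\Lambda_j=X_j(t_k)+\mathbb Z$. With $\theta_j=r_jB+C_1B^2$ and a large constant $C_1$, it follows that
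$$S_j^{-\theta_j}-O(B^2)\le X_j\le S_j^{\theta_j}+O(B^2).$$
So $\omega^\top\dot x_i$ lies, up to $O(B^2)$, between the functions $f$ of Step 1 for $(-\theta_j)$ and for $(\theta_j)$. For these, $\bar\theta=\mp(r_i-1)B+O(B^2)$ and $\xi=O(B)$.

Up to time $t''$ the along-track displacement is at most $1$. The elapsed time is therefore at most $\tau^*+O(B^2)$ for the lower barrier, and (14) gives
$$h_i(t^-)\ge-1-(r_i-\beta_0)B-O(B^2)\qquad(t_k<t\le t'').$$
If $t_{k+1}\le t'$, the along-track step is positive and equals $1+O(B^2)$. Then $\tau_k\ge\tau^*-O(B^2)$ for the upper barrier. Also $d_i\tau_k\le1$ for small $B$. By (14) and (13),
$$h_i(t_{k+1})\le(r_i-\beta_0)B+O(B^2),\qquad\|Y_i(t_{k+1})\|\le(r_i-d_i\tau_-)B .$$

For suitable $B_0$ and $\kappa$, the lower bound of $\mathcal T_{\kappa B}$ thus holds from $s$ up to and including $t'$. Its other two bounds hold at every event after $s$, up to and including $t'$. Between events $h_i$ decreases and $Y_i$ is constant. A finite $t'$ could therefore be increased, so $t'=\infty$. Every follower has an event in $(s,s+2T]$, which proves the claim.

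Inside $\mathcal T_B$, the estimates above give $E_i=O(B)$. Iterating the claim shows that a team which spends a time $3T$ in $\mathcal T_{B_0}$ locks.

*Step 3: motion on the line.* Consider scalar piecewise constant signals $X_i$ with jumps $\pm1$ and $X_0=\lfloor vt\rfloor$. Suppose that they satisfy (3) and (12), that their inter-event times lie in $[\tau_-,\tau_+]$, and that the $h_i$ are bounded. Let $\Lambda_i$ be the coset containing the values of $X_i$. We show that
$$\lim_{t\to\infty}\frac1t\int_0^t|X_i-S_i^0|=0. \tag{15}$$

Suppose that $\Theta=\max_i\limsup_{t\to\infty}h_i(t)$ is positive. The leader does not attain this maximum. Since the graph is rooted, some follower $i$ attains it while one of its in-neighbors $m$ does not. Choose $0<\sigma\le\xi_0$ with $\limsup h_m<\Theta-\sigma$. For small $\zeta>0$, set $\theta_m=\Theta+\zeta-\sigma$ and $\theta_j=\Theta+\zeta$ for $j\ne m$.

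At all late times $h_j\le\theta_j$, that is, $X_j\le S_j^{\theta_j}$. Step 1 applies, since $\xi\ge-\sigma$. A late forward step of robot $i$ therefore has $\tau_k\ge\tau^*$, and (14) gives
$$h_i(t_{k+1})\le\Theta+\zeta-\beta_0\pi_{im}\sigma .$$
A late backward step gives $h_i(t_{k+1})\le\Theta+\zeta-1$. As $h_i$ decreases between events, a small $\zeta$ contradicts $\limsup h_i=\Theta$.

Hence, for every $\theta>0$, eventually $X_i\le S_i^\theta$. From then on,
$$|X_i-S_i^0|\le(S_i^\theta-X_i)+(S_i^\theta-S_i^0).$$
By (12), the right side has time average $2\theta$. This proves (15).

*Step 4: entering the tube.* We claim that there are $\epsilon_1,L>0$ such that the team locks if $\max_i\|Y_i\|\le\epsilon_1$ on some interval $[s,s+L]$, with $s$ a multiple of $T$.

If not, choose for each integer $m$ a solution that violates this with $\epsilon_1=1/m$ and $L=m$. Translate it in time and along the line so that $s=0$. By Lemma 1, along a subsequence all event times and broadcast positions converge. The limit satisfies the hypotheses of Step 3.

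Let $\zeta=\min\{\tau_-,T,B_0/(1+v)\}$. By (15), there is a window $W$ of length $5T$ with $\int_W|X_i-S_i^0|<\zeta^2$ for all $i$. The same inequalities, with the same $S_i^0$, hold for the $m$-th solution when $m$ is large.

Any $t$ in the middle part of $W$, of length $3T$, lies in a subinterval of $W$ of length $\zeta$ on which $X_i$ is constant. At some point of that subinterval, $|X_i-S_i^0|<\zeta$. Hence $-1-B_0\le h_i(t)\le B_0$. For large $m$ the solution thus spends a time $3T$ in $\mathcal T_{B_0}$ and locks, a contradiction.

*Step 5: conclusion.* The interval $[0,L]$ contains a bounded number of events, and the cross-track part of (3) is linear in the $Y_j$. So $\max_i\|Y_i\|=O(\epsilon)$ on $[0,L]$ in case (i), and Step 4 applies.

For (ii), put $\tilde\delta=\delta+\ell\omega^\top$. Then (4) reads $\dot{\tilde\delta}=-H(\tilde\delta+\tilde e)$, so
$$\dot{\tilde\delta}(t)=-He^{-Ht}\tilde\delta(0)-H\tilde e(t)+\int_0^tH^2e^{-H(t-s)}\tilde e(s)\,ds .$$
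Thus $\limsup\|\dot x_i-v\omega\|\le K$. Eventually $\omega^\top\dot x_i>\bar d$, and every step has $d_i\tau_k\le1$. Repeated use of (13) gives $Y_i\to0$, and Step 4 applies again. ∎

*e) Sharpness of the Critical Speeds:* Let $p\ge2$, and let $\omega^\perp$ be a unit vector orthogonal to $\omega$.

**Theorem 3.** *Let the leader be straight and $g_1=0$. In each of the following cases the team fails to lock for all but countably many $y\in\mathbb R$.*

*(i) The graph is rooted and acyclic, and $v\le\bar dg/2$. The robots are given any initial positions on the line, and one robot $i$ with $d_i=\bar d$ is then displaced by $y\omega^\perp$.*

*(ii) There are two followers, with $w_{12}=w_{21}=w$ and $w_{10}=w_{20}=\alpha>0$, and $v\le(w+\alpha/2)g$. They start at a common point of the line, displaced by $y\omega^\perp$ and $-y\omega^\perp$.*

*Proof:* In case (i), the in-neighbors of $i$ stay on the line and do not depend on $y$. In case (ii), the followers remain mirror images of each other. In both cases one robot, with broadcast position $X_k\omega+Y_k\omega^\perp$, has velocity
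$$d\,(Z(t)-X_k)\,\omega-d'Y_k\,\omega^\perp\qquad\text{on }[t_k,t_{k+1}).$$
Here $Z$ is piecewise constant and independent of $y$. The pair $(d,d')$ is $(\bar d,\bar d)$ in case (i) and $(\alpha,2w+\alpha)$ in case (ii), so $d'T\ge2$. We have
$$Y_k=y\prod_{m<k}(1-d'\tau_m).$$
If the team locks, then $\sum_m|\tau_m-T|<\infty$, while $|1-d'\tau_m|\ge1-d'|\tau_m-T|$. For $y\ne0$, the limit $Y_k\to0$ therefore requires some $\tau_k$ to equal $1/d'$ exactly. It remains to show that this happens for only countably many $y$.

Fix $k$, and fix the intervals of constancy of $Z$ that contain $t_1,\dots,t_{k+1}$. There are countably many such choices. For $m\le k$ we then have $X_{m+1}-X_m=A_m+B_m\tau_m$, where $A_m$ is a fixed affine function of $t_m$ and $B_m$ is a fixed affine function of $X_m$. Moreover,
$$t_{m+1}=t_m+\tau_m,\qquad Y_{m+1}=(1-d'\tau_m)Y_m,\qquad (A_m+B_m\tau_m)^2+(d'Y_m\tau_m)^2=g^2 .$$
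Let $\mathcal S$ be the set of *complex* $y$ for which this polynomial system has a complex solution with $\tau_k=1/d'$.

Take any sequence of complex solutions with $|y|\to\infty$. Suppose that $t_m$ and $X_m$ stay bounded and $|Y_m|\to\infty$, as is true for $m=0$. The quadratic equation for $\tau_m$ then has a leading coefficient that tends to infinity and bounded other coefficients. So $\tau_m\to0$, and the supposition holds for $m+1$. By induction $\tau_k\to0$, which shows that $\mathcal S$ is bounded.

By Chevalley's theorem [12], the projection of a complex algebraic set to one coordinate is finite or has finite complement. Hence $\mathcal S$ is finite. ∎

**Remark 2.** For a constant threshold and $p\ge2$, Theorems 1 and 3(i) solve Problem 1: a rooted acyclic team locks from all initial positions if and only if $v>\bar dg/2$. In Theorem 3(ii), $\bar d=w+\alpha$. Letting $\alpha/w\to0$ shows that no smaller multiple of $\bar dg$ is possible in Theorem 2(i). A single cycle can thus raise the required speed by a factor arbitrarily close to two.

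## IV. EXAMPLES

*a) The Networks of [4]:* Both graphs used there are acyclic, and their thresholds have the form (2). The two simulations have $g=0.01$ and $\bar d=7.45$ or $9.95$, so $\bar dg/2$ is about $0.037$ or $0.050$. The experiment has $g=0.1$ cm and $\bar d=6.5\ \mathrm s^{-1}$, which gives $0.325$ cm/s. These values concern the model (1)–(2), which omits the 100 ms control cycle of the hardware.

*b) A Slow Leader:* Take one follower in the plane, with $d_1=g=1$, $g_1=0$ and $x_0(t)=(t/4,0)$. Switch the follower on at time $1$ at $(-\frac14,\frac{\sqrt3}4)$. Direct integration shows that it broadcasts at the times $2k+1$ from
$$\Big(\frac{2k-1}4,\ (-1)^k\frac{\sqrt3}4\Big).$$
It zigzags forever and sends two messages for each one of the leader's. At any speed above $\frac12$, Theorem 1 removes both the zigzag and the extra messages.

*c) Coordinatewise Triggers:* Suppose that the leader moves along the first axis and that each coordinate is broadcast separately, with threshold $g$. The second coordinate of $\hat x_i$ then stays in its initial coset of $g\mathbb Z$. Unless that coset contains zero, the cross-track error cannot vanish at any speed. Broadcasting the whole position at each event is therefore essential.

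## V. CONCLUSION

A fixed broadcast threshold need not leave any error across a straight path. On acyclic networks, the team locks from all initial positions exactly when the leader is faster than $\bar dg/2$. With cycles, $\bar dg$ is the best uniform bound for teams that start near the line. Neither speed depends on the number of robots or on weight balance, although the constants in the error estimates depend on the network.

Two questions remain open. We do not know whether $v>\bar dg$ suffices for networks with cycles that start far from the line. Below the critical speed, Theorem 3 excludes locking but does not exclude convergence to the line with a different broadcast pattern.
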